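# Exact LIL for the kernel estimator of the error distribution in a regression model with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact upper and lower limits in the law of the iterated logarithm for the kernel estimator of the error distribution function, built from Nadaraya–Watson residuals and centred at its expectation. The covariate has any law on $[0,1]^d$, the regression function is only bounded and measurable, and the error may depend on the covariate. We assume a bounded conditional moment of order $p>2$, a conditional error density that is uniformly Lipschitz of order $l$, and mild conditions on the kernels and bandwidths. The upper limits are given by a series test and in general differ from the classical constants. The lower limits take the classical values if $l>\frac12+\frac1{2p}$, and need not do so if $l=\frac12$. A bias bound gives conditions under which the expectation can be replaced by the true distribution function.

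## 1. Introduction

In nonparametric regression, the distribution function (d.f.) of the errors has to be estimated from residuals. This paper determines how the use of residuals affects the law of the iterated logarithm (LIL). We treat the upper limits of Chung–Smirnov type and the lower limits of Chung–Mogulskii type [12], in both the Kolmogorov–Smirnov and the Cramér–von Mises norms.

Cheng [3] proved consistency of residual-based estimators. Expansions in probability and weak convergence are due to Akritas and Van Keilegom [1], Müller, Schick and Wefelmeyer [14, 15], and Neumeyer and Van Keilegom [17]. These papers assume a smooth regression function, a design density bounded away from zero, and a regression estimator converging faster than $n^{-1/4}$. Errors that are only conditionally centred are considered in [9, 13]. Niu [18] stated the four LILs with the constants that hold for the true errors. As explained in Remark 2.1, the first part of each theorem there requires an almost parametric rate for the regression estimator, and the second part of the two upper limit theorems is false. An LIL for a parametric autoregression is given in [22].

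We prove all four laws for the centred estimator without smoothness of the regression function and without any restriction on the law of the covariate in $[0,1]^d$. The main step, Lemma 4.1, is an almost sure linearization that needs no $n^{-1/4}$ rate. We know of no earlier result of this generality, even in probability. For other two-step kernel estimators, Cattaneo and Jansson [2] observed that small bandwidths shift the centring of the limit law.

## 2. Model and estimators

Let $Z_i=(X_i,Y_i)$ be i.i.d. copies of $Z=(X,Y)$, where $X\in[0,1]^d$ has law $\mu$. Put $m(x)=E(Y|X=x)$ and $\epsilon=Y-m(X)$. Let $G$ and $g$ be the d.f. and density of $\epsilon$, and let $F_n$ be the empirical d.f. of $\epsilon_1,\dots,\epsilon_n$. With $L_h(x,z)=L((x-z)/h)$, define
$$m_n(x)=\frac{\sum_{i\le n}Y_iL_{h_n}(x,X_i)}{\sum_{i\le n}L_{h_n}(x,X_i)},\qquad \hat\epsilon_i=Y_i-m_n(X_i),$$
$$\hat G_n(t)=\frac1n\sum_{i\le n}I(\hat\epsilon_i\le t),\qquad \tilde G_n(t)=\int\hat G_n(t-a_nu)k(u)\,du .$$
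This is the estimator of [18]. The choice $a_n=0$ is allowed and gives $\hat G_n$. Our assumptions are the following.

**(B.1)** $m$ is bounded, and $\sup_xE(|\epsilon|^p|X=x)<\infty$ for some $p>2$.

**(B.2)** Given $X=x$, the error has a density $g(\cdot|x)$, and $\sup_x|g(t|x)-g(s|x)|\le C|t-s|^l$ for some $0<l\le1$.

**(B.3)** $L\ge0$ is Lipschitz with compact support and $L(0)>0$. The probability density $k$ satisfies $\int|u|^\lambda k(u)du<\infty$ for some $\lambda>0$.

**(B.4)** $h_n\downarrow0$, $nh_n^d$ is nondecreasing, $\log(nh_n^d)/\log\log n\to\infty$, and $0\le a_n=O((\log n)^{-c})$ for some $c>0$.

For $h>0$ and $\mu$-almost every $x$, put
$$f_h(x)=\int L_h(x,z)\mu(dz),\quad w_h(x,z)=\frac{L_h(x,z)}{f_h(x)},\quad m_h(x)=\int w_h(x,z)m(z)\mu(dz).$$
The conditional density of $Y-m_h(X)$ at $t$ is $q_{h,t}(x)=g(t+m_h(x)-m(x)|x)$. Define
$$\chi_{h,t}(z,y)=\int q_{h,t}(x)w_h(x,z)(y-m_h(x))\mu(dx),$$
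$$\psi_{h,t}(z,y)=I(y-m_h(z)\le t)+\chi_{h,t}(z,y),\qquad \psi_{0,t}(Z)=I(\epsilon\le t)+g(t|X)\epsilon .$$
Note that $E\chi_{h,t}(Z)=0$. For independent errors, $\psi_{0,t}-G(t)$ is the influence function found in [14, 15].

The symbol $\|\cdot\|$ stands for either of the norms $\|v\|_\infty=\sup_t|v(t)|$ and $\|v\|_G=(\int v^2dG)^{1/2}$. For $h\ge0$ we set, respectively,
$$\sigma(h)^2=\sup_t\operatorname{Var}\psi_{h,t}(Z)\qquad\text{or}\qquad\sigma(h)^2=\sup_{\|v\|_G\le1}\operatorname{Var}\int v(t)\psi_{h,t}(Z)\,dG(t).$$

*Remark 2.1.* Niu [18] takes $d=1$ and assumes $\sup_x|m_n(x)-m(x)|=O(\beta_n)$ a.s. Part (1) of each theorem there implies $\beta_n=o((\log\log n/n)^{1/2})$. This is below the usual stochastic error $(nh_n)^{-1/2}$ unless $h_n\log\log n\to\infty$. The proof of part (2) bounds $\int_{-c\beta_n}^{c\beta_n}g(t+u)du$ by $O(\beta_n^{1+l})$, which omits the term $2c\beta_ng(t)$. Proposition 3.5(1) is a counterexample to Theorems 3.1(2) and 3.2(2) of [18]. We assume no rate for $m_n$, and impose the conditions above instead.

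Section 3 states the results and Section 4 proves them. The letters $C,c$ denote positive constants that may change from line to line and do not depend on $n,h,t$.

## 3. Main results

Conditions (B.1)–(B.4) are assumed throughout this section.

**Theorem 3.1.** *For either norm,*
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\|\tilde G_n-E\tilde G_n\|=\sigma^*\quad a.s.,\tag{3.1}$$
*where, reading terms with $\sigma(h_n)=0$ as zero,*
$$\sigma^*=\inf\Big\{s>0:\ \sum_{n\ge3}\frac1n(\log n)^{-s^2/\sigma(h_n)^2}<\infty\Big\}.\tag{3.2}$$

(1) *For every $\mu$ we have $0<\sigma(0)\le\sigma^*<\infty$.*

(2) *If $\mu$ has no singular continuous part, then $\sigma^*=\sigma(0)$, and a.s., uniformly in $t$,*
$$\tilde G_n(t)-E\tilde G_n(t)=F_n(t)-G(t)+\frac1n\sum_{i\le n}g(t|X_i)\epsilon_i+o\Big(\sqrt{\frac{\log\log n}{n}}\Big).\tag{3.3}$$

**Theorem 3.2.** *Suppose that either*

(i) *$l>\frac12+\frac1{2p}$, or*

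(ii) *$\epsilon$ and $X$ are independent and $\int|m_{h_n}-m|d\mu=O((\log n)^{-c})$ for some $c>0$.*

*Then, for every $\mu$, almost surely*
$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\|\tilde G_n-E\tilde G_n\|_\infty=8^{-1/2}\pi,\tag{3.4}$$
$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\|\tilde G_n-E\tilde G_n\|_G=8^{-1/2}.\tag{3.5}$$

**Theorem 3.3.** *In (B.3), let $\lambda\le1$, or let $1<\lambda\le1+l$ and $\int uk(u)du=0$. Then*
$$\|E\tilde G_n-G\|_\infty=O(r_n),\qquad r_n=\int|m_{h_n}-m|\,d\mu+(nh_n^d)^{-(1+l)/2}+a_n^\lambda .$$
*Hence $G$ may replace $E\tilde G_n$ in Theorem 3.1 if $(n/\log\log n)^{1/2}r_n\to0$, and in Theorem 3.2 if $(n\log\log n)^{1/2}r_n\to0$.*

**Corollary 3.4.** *Let $d=1$, and let $k$ have mean zero and finite variance.*

(1) *If $l=1$, $m$ is Lipschitz, $h_n=n^{-1/2}$ and $a_n=O(n^{-1/4})$, then (3.1) holds for $\tilde G_n-G$ under every design $\mu$.*

(2) *Let $\mu$ have a Lipschitz density on $[0,1]$, which may vanish. Let $m'$ be Lipschitz and $L$ even. Let $h_n=n^{-b}$ with $\frac14<b<\frac l{1+l}$, and $(n\log\log n)^{1/2}a_n^{1+l}\to0$. Then (3.1) holds for $\tilde G_n-G$, with constant $\sigma(0)$. If $l>\frac12+\frac1{2p}$, or if $\epsilon$ and $X$ are independent, then (3.4) and (3.5) also hold for $\tilde G_n-G$.*

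The next result shows that the classical upper constants fail, that singular designs can change them further, and that the exponent $\frac12$ in Theorem 3.2(i) cannot be lowered.

**Proposition 3.5.** *Let $d=1$, $m=0$, $\lambda=1$, $h_n=n^{-1/4}$ and $a_n=1/n$, and let $G$ be standard normal.*

(1) *Let $X$ be uniform and independent of $\epsilon$. Then the hypotheses of Theorems 3.1(2) and 3.2(2) of [18] hold, but*
$$\limsup_{n\to\infty}\Big(\frac{2n}{\log\log n}\Big)^{1/2}\|\tilde G_n-G\|_\infty=\sqrt{1-2/\pi}\quad a.s.,\tag{3.6}$$
*instead of $1$. For $\|\cdot\|_G$, (3.1) holds for $\tilde G_n-G$ with $\sigma^*<1/\pi$.*

(2) *For some kernel $L$ and some singular $X$ independent of $\epsilon$, the upper limit in (3.6) is at least $\sqrt{1-17/(9\pi)}$. Thus $\sigma^*>\sigma(0)$ can occur.*

(3) *For every $A_0$ there is a model with uniform $X$, satisfying (B.1) for all $p$ and (B.2) with $l=\frac12$, in which both lower limits in (3.4) and (3.5) exceed $A_0$ a.s.*

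## 4. Proof of main results

We may assume that all bandwidths are at most $1$. Put
$$S_n(h,t)=\sum_{i\le n}[\psi_{h,t}(Z_i)-E\psi_{h,t}(Z)],\qquad \xi_n=n^{-1/2}S_n(h_n,\cdot),$$
$u_n=(\log\log n)^{1/2}$ and $\alpha=\min(1,p-2)$. Let $G_h$ and $g_h$ be the d.f. and density of $Y-m_h(X)$.

Use the maximum norm on $\mathbb R^d$, and partition $\mathbb R^d$ into cubes of side $c_0h$. Let $Q$ range over the at most $Ch^{-d}$ cubes with $\mu(Q)>0$, and let $Q^*$ be the $C_0h$-neighbourhood of $Q$. For small $c_0$ and large $C_0$,
$$cI(z\in Q)\le L_{h'}(x,z)\le CI(z\in Q^*)\qquad(x\in Q,\ h/3\le h'\le3h).$$
Thus $f_h\ge c\mu(Q)$ on $Q$. Each point lies in at most $C$ of the sets $Q^*$. As in Devroye and Wagner [5], it follows that
$$\sum_Q\mu(Q^*)\le C,\qquad\sup_z\int w_h(x,z)\mu(dx)\le C,\qquad\int\frac{d\mu}{f_h}\le Ch^{-d}.\tag{4.1}$$
So the operator $T_hv(z)=\int v(x)w_h(x,z)\mu(dx)$ is a contraction on $L^1(\mu)$ and has norm at most $C$ on bounded functions.

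If $q_{h,t}(x)=v$, then $q_{h,\cdot}(x)\ge v/2$ on an interval of length $cv^{1/l}$ that starts at $t$ and points away from $0$. By (B.1), $v^{1+1/l}(1+t^2)\le C$. Hence
$$q_{h,t}(x)\le C(1+|t|)^{-l},\qquad|\psi_{h,t}(z,y)|\le C(1+|y|).\tag{4.2}$$
Let $\rho(s,t)=|\arctan s-\arctan t|$ on $[-\infty,\infty]$, $q_{h,\pm\infty}=0$ and $\gamma=l/4$. Then
$$\sup_x|q_{h,s}(x)-q_{h,t}(x)|+|G_h(s)-G_h(t)|\le C\rho(s,t)^\gamma.\tag{4.3}$$
Indeed, for small $\rho=\rho(s,t)$, either $|s-t|\le2\rho^{1/2}$, or $s$ and $t$ have the same sign and modulus at least $\rho^{-1/4}/2$.

**Lemma 4.1.** *For every $A>0$,*
$$\|\sqrt n(\hat G_n-E\hat G_n)-\xi_n\|_\infty=O((\log n)^{-A})\quad a.s.$$

*Proof.* Write $h=h_n$, $f=f_h$, $\Lambda=\log n$, $\kappa=4d+5/l$ and $M=\lceil\Lambda^b\rceil$, where $b\ge1$ is fixed. We say that an inequality holds *w.o.p.* if, for each $b'>0$, its constant can be chosen so that it fails with probability at most $n^{-b'}$ for large $n$, uniformly in the nonrandom parameters. Polynomially many such inequalities hold simultaneously w.o.p.

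For independent square integrable variables $V_i$, w.o.p.
$$\Big|\sum(V_i-EV_i)\Big|\le C\Big(\Lambda\sum(V_i^2+EV_i^2)\Big)^{1/2}.\tag{4.4}$$
This follows by the usual symmetrization. Let $V_i'$ be independent copies and $v=\sum EV_i^2$. With probability at least $1/2$, both $|\sum(V_i'-EV_i)|\le2\sqrt v$ and $\sum V_i'^2\le4v$. By Hoeffding's inequality for random signs, $|\sum(V_i-V_i')|^2>2x\sum(V_i-V_i')^2$ has probability at most $2e^{-x}$. So for $x\ge1$, the event $|\sum(V_i-EV_i)|^2>36x(\sum V_i^2+v)$ has probability at most $4e^{-x}$.

*Step 1: Poissonization and local inequalities.* As in the study of kernel density estimators [7], replace the sample size by an independent Poisson variable $N$ with mean $n$. Sums over observations now run over $j\le N$. Fix $t$ and put
$$e_j=Y_j-m_h(X_j),\qquad W=\sum_j(1+|Y_j|),\qquad H=\sum_jY_j^2I(|Y_j|>M).$$
Let $H_Q$ be the part of $H$ with $X_j\in Q^*$. Let $v$ be a function with $|v|\le1$ that vanishes off $Q^*$, and let $\iota\in\{0,1\}$. Then w.o.p.
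$$\Big|\sum_jv(X_j)Y_j^\iota-nE[v(X)Y^\iota]\Big|\le C\Big\{\Lambda\Big(n\int|v|d\mu+M^3+\iota H_Q\Big)\Big\}^{1/2}.\tag{4.5}$$
To see this, apply (4.4) given $N$ and use $|N-n|\le C\sqrt{n\Lambda}$. Bound the sum of squares by Bernstein's inequality, after removing the terms with $|Y_j|>M$ when $\iota=1$.

We use (4.5) for $v=cL_h(x,\cdot)$ and for $v=cM^2[L_h(x,\cdot)-L_h(x',\cdot)]$, where $x,x'\in Q$ and $|x-x'|\le c_0h/M^2$. It holds for all such $x,x'$ at once. Indeed, its left side and $n\int|v|d\mu$ are Lipschitz in $(x,x')$ with constant $CM^2(n+W)/h$. Since $P(W>n^{b'+2})\le n^{-b'}$ for large $n$, a grid of polynomial size suffices.

Let $D_\iota(x)=\sum_jL_h(x,X_j)Y_j^\iota-nE[L_h(x,X)Y^\iota]$ and $U=D_1-m_hD_0$. Put
$$\Delta=m_n-m_h=\frac U{nf+D_0},\qquad\bar\Delta=\frac U{nf},$$
$$R_Q=\sum_{j:X_j\in Q}[I(e_j\le t+\Delta(X_j))-I(e_j\le t)]-n\int_Qq_{h,t}\bar\Delta\,d\mu,\qquad R(t)=\sum_QR_Q .$$
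The variable $R_Q$ depends only on the observations with $X_j\in Q^*$. When $N=n$, we have $R(t)=n\hat G_n(t)-\sum_j\psi_{h,t}(Z_j)$.

Split each $Q$ into $M^{2d}$ equal subcubes. For $J$ a cube or a subcube, let $\nu_J=n\mu(J)$ and
$$\Pi_J(s)=\sum_{j:X_j\in J}[I(e_j\le t+s)-I(e_j\le t)].$$
Then $|E\Pi_J(s)|\le C\nu_J|s|$ and $E\Pi_J(s)=sn\int_Jq_{h,t}d\mu+O(\nu_J|s|^{1+l})$. Moreover, w.o.p. for all $J$ and all real $s$,
$$|\Pi_J(s)-E\Pi_J(s)|\le C\big(\sqrt{\Lambda\nu_J|s|}+\Lambda\big).\tag{4.6}$$
For this, apply Bernstein's inequality at $O(n)$ points of $[-\infty,\infty]$ between which $E\Pi_J$ grows by at most $1$, and use monotonicity.

*Step 2: a bound for each cube.* Write $\nu=n\mu(Q)$ and $\nu^*=n\mu(Q^*)$. We claim that w.o.p., for all $Q$,
$$R_Q^2\le C\Lambda(\nu^*/M+M^{2\kappa}+H_Q).\tag{4.7}$$

Since $nf\ge c\nu$ on $Q$, (4.5) gives $|\bar\Delta|\le C\sqrt{\Lambda(\nu+M^3+H_Q)}/\nu$ there. This bounds the integral in $R_Q$. If $\nu<M^\kappa$, the sum in $R_Q$ has at most $CM^\kappa$ terms w.o.p. If $\nu\ge M^\kappa$, then $|D_0|\le nf/2$, so $|\Delta|\le2|\bar\Delta|$. The sum then lies between the two values $\Pi_Q(\pm2\sup_Q|\bar\Delta|)$, to which (4.6) applies. In both cases
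$$R_Q^2\le C\Lambda(\nu+M^{2\kappa}+H_Q).$$
This proves (4.7) unless $\nu\ge\max(M^\kappa,\nu^*/M,H_Q)$, which we now assume.

Put $\theta=\sqrt{\Lambda/\nu}$, so that $\theta\le M^{-2d-2/l}$. By (4.5), $|D_0|+|D_1|\le C\theta nf$ on $Q$. Hence $|\bar\Delta|\le C\theta$ and $|\Delta-\bar\Delta|\le C\theta^2$. For $x,x'$ in the same subcube, (4.5), the Lipschitz property of $L$ and $\nu^*\le M\nu$ give
$$|D_\iota(x)-D_\iota(x')|\le C\nu\theta/M,\qquad\Big|\frac{f(x')}{f(x)}-1\Big|+|m_h(x)-m_h(x')|\le C/M .$$
So on each subcube $J$, both $\Delta$ and $\bar\Delta$ are within $C\theta/M$ of the value $s_J$ of $\bar\Delta$ at its centre. The part of the sum in $R_Q$ that comes from $J$ lies between the values $\Pi_J(s_J\pm C\theta/M)$. By (4.6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}|R_Q|&\le C\sum_J\big(\nu_J\theta/M+\nu_J\theta^{1+l}+\sqrt{\Lambda\nu_J\theta}+\Lambda\big)\\&\le C\nu\theta\big(M^{-1}+\theta^l+M^d\theta^{1/2}+M^{2d}\theta\big)\le C\sqrt{\Lambda\nu}/M .\end{aligned}$$
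This proves (4.7).

*Step 3: summation over the cubes.* By (B.4), $h^{-d}M^{2\kappa}\le n/M$ for large $n$. So (4.1) and (4.7) give $\sum R_Q^2\le C\Lambda(n/M+H)$ w.o.p. We also have
$$EH\le CnM^{2-p},\qquad\sum|R_Q|\le CW,\qquad EW^p\le Cn^p.$$
Hölder's inequality on the exceptional event therefore yields $E\sum R_Q^2\le C\Lambda nM^{-\alpha}$.

Divide the cubes into at most $C$ classes so that the sets $Q^*$ within a class are disjoint. Within a class the $R_Q$ are independent. Let $c_n(t)=O(n)$ be the Poisson mean of $R(t)$. By (4.4), w.o.p.
$$|R(t)-c_n(t)|\le C\Lambda(nM^{-\alpha}+H)^{1/2}.$$
Since $P(N=n)\ge cn^{-1/2}$, this also holds w.o.p. for the original sample, to which we now return. Taking expectations, again with Hölder's inequality on the exceptional event, gives $|ER(t)-c_n(t)|\le C\Lambda(nM^{-\alpha})^{1/2}$. Thus for each $t$, w.o.p.
$$|R(t)-ER(t)|\le C\Lambda(nM^{-\alpha}+H)^{1/2}.\tag{4.8}$$
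By Fatou's lemma, the same is true for the left limit at $t$.

*Step 4: uniformity in $t$.* Choose polynomially many points $-\infty=t_0<\dots<t_r=\infty$ such that, on each $[t_i,t_{i+1})$, the functions $nE\hat G_n$, $nG_h$ and $nq_{h,\cdot}(x)$ (for all $x$) oscillate by at most $1$. This is possible by monotonicity and (4.3).

On each of these intervals, $S_n(h,\cdot)$ oscillates by at most $C(\Lambda+W/n)$ w.o.p., by Bernstein's inequality and (4.1). The function $n(\hat G_n-E\hat G_n)$ lies between its value at $t_i$ minus $1$ and its left limit at $t_{i+1}$ plus $1$. Since
$$R-ER=n(\hat G_n-E\hat G_n)-S_n(h,\cdot),$$
(4.8) holds w.o.p. for all $t$ at once after adding $C(\Lambda+W/n)$ to its right side.

By the strong law, $W=O(n)$ and $H\le M^{2-p}\sum|Y_j|^p=O(nM^{-\alpha})$ a.s. The Borel–Cantelli lemma gives $\|R-ER\|_\infty=O(\sqrt n\Lambda^{1-b\alpha/2})$ a.s. Take $b$ large. □

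**Lemma 4.2.** *For $0<\eta\le1$,*
$$E\sup\{|\psi_{h',s}(Z)-\psi_{h,t}(Z)|^2:\ |\log(h'/h)|\le\eta,\ \rho(s,t)\le\eta\}\le C\eta^\gamma .$$

*Proof.* Let $\overline L(x,z)$ and $\underline L(x,z)$ be the supremum and infimum of $L_{h'}(x,z)$ over these $h'$. Let $\overline f(x),\underline f(x)$ be their $\mu$-integrals in $z$. For $x\in Q$ we have $\overline L-\underline L\le C\eta I(z\in Q^*)$ and $\underline f\ge c\mu(Q)$. Also
$$|w_{h'}-w_h|\le\Gamma:=\overline L/\underline f-\underline L/\overline f,\qquad\int\Gamma(x,z)\mu(dz)\le\frac{2(\overline f-\underline f)}{\underline f}\le C\eta\frac{\mu(Q^*)}{\mu(Q)}.$$
As in (4.1), $\iint\Gamma\,d\mu\,d\mu\le C\eta$ and $\int\Gamma(x,z)\mu(dx)\le C$. Hence $\beta(x)=\sup_{h'}|m_{h'}(x)-m_h(x)|$ is bounded and $\int\beta\,d\mu\le C\eta$.

By (B.2) and (4.3),
$$|\chi_{h',s}-\chi_{h,t}|(z,y)\le C(1+|y|)\Big\{\int\Gamma(x,z)\mu(dx)+T_h(\beta^l)(z)+\eta^\gamma\Big\}.$$
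The expression in braces is bounded and has $\mu$-integral at most $C\eta^\gamma$. So (B.1) gives the required bound for $\chi$.

Let $[t_-,t_+]$ be the range of $s$. The two indicators can differ only if $t_--\beta(X)\le Y-m_h(X)\le t_++\beta(X)$. By (4.2) and (4.3), this event has probability at most $C\eta^\gamma$. □

Call a class of functions *admissible* if it has envelope $C(1+|y|)$ and its $L^2$ bracketing numbers are at most $C\eta^{-C}$ for $0<\eta<1$. By Lemma 4.2, the classes $\{\psi_{h',t}:h/2\le h'\le h,\ t\in\mathbb R\}$ are admissible uniformly in $h$. So is $\{\psi_{0,t}\}$, because (4.2) and (4.3) also hold with $m$ in place of $m_h$. Classes of differences of these functions are admissible as well. The suprema below reduce to countable ones, since $m_h$ is continuous in $h$ and $\psi_{h,t}$ is right continuous in $t$.

For an admissible class with $E\varphi(Z)^2\le\tau^2\le C$, put $\Sigma_n=\sup_\varphi|\sum_{i\le n}(\varphi(Z_i)-E\varphi(Z))|$. The bracketing maximal inequality [21, Lemma 19.34] and the Fuk–Nagaev inequality of Einmahl and Li [6, Theorem 4 of the arXiv version] give, respectively,
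$$E\Sigma_n\le C\sqrt n\,(\tau^{1/2}+n^{1-p/2}\tau^{-2p}),\tag{4.9}$$
$$P\Big(\max_{i\le n}\Sigma_i\ge2E\Sigma_n+x\sqrt n\Big)\le e^{-x^2/(3\tau^2)}+Cn^{1-p/2}x^{-p}\qquad(x>0).\tag{4.10}$$

We use two kinds of subsequences. For $0<\delta<\frac12$, let $N_j=\lceil\exp(j^{1-\delta})\rceil$. Let $n_j$ be any nonrandom integers with $n_j\in I_j=[\exp(j^{1+\delta}),\exp((j+1)^{1+\delta}))$, and put
$$\xi_j'=(n_j-n_{j-2})^{-1/2}[S_{n_j}(h_{n_j},\cdot)-S_{n_{j-2}}(h_{n_j},\cdot)].$$
The $\xi_j'$ with $j$ of one parity are independent.

**Lemma 4.3.** *For some $c>0$, almost surely,*
$$\|\sqrt n(\tilde G_n-E\tilde G_n)-\xi_n\|_\infty=O((\log n)^{-c}),\tag{4.11}$$
$$\max_{N_j\le n\le N_{j+1}}\|\xi_n-\xi_{N_j}\|_\infty+\|\xi_{n_j}-\xi_j'\|_\infty=O(j^{-c}).\tag{4.12}$$

*Proof.* By (B.4), $1\le h_N/h_n\le n/N$ for $n\ge N$. Applying (4.9) and (4.10) on the blocks $[2^j,2^{j+1}]$ with $x=\log j$ gives $\|\xi_n\|_\infty=O(\log\log n)$ a.s.

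Fix $b>0$. Let $\omega_N$ be the supremum of $|S_n(h,t)-S_n(h',s)|$ over $n\le2N$, $h,h'\in[h_{2N},h_N]$ and $s,t$, subject to $|\log(h/h')|$ and $\rho(s,t)$ being less than $(\log N)^{-b}$. Use (4.9) and (4.10) with $\tau=C(\log N)^{-b\gamma/2}$ and $x=\sqrt\tau$. For some $c>0$ and large $N$, this gives
$$P\big(\omega_N>\sqrt N(\log N)^{-c}\big)\le\exp(-(\log N)^c).\tag{4.13}$$
The bound is summable along $N=2^j$ and along $N=N_j$.

By Lemma 4.1, (4.11) reduces to a bound on $\int[\xi_n(t-a_nu)-\xi_n(t)]k(u)du$. Choose $b$ with $a_n=O((\log n)^{-2b})$. For $|a_nu|<(\log n)^{-b}$, use (4.13). The remaining $u$ have $k$-mass $O((\log n)^{-b\lambda})$. This proves (4.11).

Next, $N_{j+1}/N_j-1$ is of order $j^{-\delta}$. For $N_j\le n\le N_{j+1}$, (4.13) with $b=\delta$ controls $S_n(h_n,\cdot)-S_n(h_{N_j},\cdot)$. By (4.10) with $x=\log j$, the difference $S_n(h_{N_j},\cdot)-S_{N_j}(h_{N_j},\cdot)$ is uniformly $O(\sqrt{N_{j+1}-N_j}\log j)$ a.s. This bounds the first term of (4.12).

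Finally, $n_{j-2}/n_j\le\exp(-j^\delta)$, so (4.9) gives $E\|\xi_{n_j}-\xi_j'\|_\infty\le C\exp(-j^\delta/2)$. Markov's inequality and the Borel–Cantelli lemma complete the proof. □

Let $\mathbb B$ be the centred Gaussian process indexed by square integrable functions of $Z$ and having the same covariances as those functions. Put $\zeta_h(t)=\mathbb B(\psi_{h,t})$. By Lemma 4.2 and Dudley's entropy bound, $\zeta_h$ has continuous paths and $E\|\zeta_h\|_\infty\le C$.

**Lemma 4.4.** *For large $n$, uniformly in $h$ and $x$,*
$$P(\|\zeta_h\|\le x-n^{-c})-n^{-c}\le P(\|n^{-1/2}S_n(h,\cdot)\|\le x)\le P(\|\zeta_h\|\le x+n^{-c})+n^{-c}.$$

*Proof.* Let $\eta=n^{-c_1}$ with $c_1$ small. Replace both processes by step functions, using their values on a grid of $\rho$-mesh $\eta$ with $D\le C/\eta$ points. By (4.9) and Dudley's bound, the expected uniform errors are $O(n^{-c})$.

A $1$-Lipschitz function $\varphi$ of the norm of a step function is a $1$-Lipschitz function $F$ on Euclidean $\mathbb R^D$. Convolution with the $N(0,\eta^2I)$ law changes $F$ by at most $\eta\sqrt D$. It also makes the second order Taylor remainder at an increment $v$ at most $C\eta^{-2}|v|^{2+\alpha}$. Following Lindeberg, replace the $n$ summands one at a time by Gaussian vectors with the same covariance. The total cost is at most $C\eta^{-2}D^{3/2}n^{-\alpha/2}$. Therefore, for some $c>0$,
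$$|E\varphi(\|n^{-1/2}S_n(h,\cdot)\|)-E\varphi(\|\zeta_h\|)|\le n^{-2c}.$$
Apply this to $\varphi(y)=\min\{(y-x')_+,n^{-c}\}$ with $x'=x$ and $x'=x-n^{-c}$. □

*Proof of Theorem 3.1.* By (4.11) it is enough to treat $\xi_n$. Write $\sigma_n=\sigma(h_n)$ and $\bar\sigma=\sup_n\sigma_n<\infty$. Let $\mathcal N$ be standard normal. The definition of $\sigma(h)$ and Borell's inequality give, for $x>C$,
$$P(\sigma(h)|\mathcal N|>x)\le P(\|\zeta_h\|>x)\le\exp\{-(x-C)^2/(2\sigma(h)^2)\}.\tag{4.14}$$

Let $s>s_1>s_0>\sigma^*$, and choose $\delta$ with $4\delta\bar\sigma^2<s_1^2-s_0^2$. By Lemma 4.4 and (4.14), for large $j$,
$$P(\|\xi_{N_j}\|>\sqrt2su_{N_j})\le(\log N_j)^{-s_1^2/\sigma_{N_j}^2}+N_j^{-c}.$$
If $\sigma_{N_j}\le s_1/2$, the first term is at most $j^{-2}$. For the other $j$, Lemma 4.2 gives $\sigma_n/\sigma_{N_j}\to1$ uniformly for $N_j\le n<N_{j+1}$, so
$$\sum_{N_j\le n<N_{j+1}}\frac1n(\log n)^{-s_0^2/\sigma_n^2}=j^{-\delta-(1-\delta)s_0^2/\sigma_{N_j}^2+o(1)}\ge(\log N_j)^{-s_1^2/\sigma_{N_j}^2}.$$
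The probabilities are thus summable. By (4.12), the upper limit in (3.1) is at most $s$.

Now let $0<s<s_1<s_0<\sigma^*$ and $4\delta\bar\sigma^2<s_0^2-s_1^2$. Let $n_j$ maximize $\sigma_n$ over $I_j$. For large $j$,
$$\begin{aligned}\sum_{n\in I_j}\frac1n(\log n)^{-s_0^2/\sigma_n^2}&\le Cj^{\delta-(1+\delta)s_0^2/\sigma_{n_j}^2}\le C(\log n_j)^{-s_1^2/\sigma_{n_j}^2}\\&\le CP(\|\xi_j'\|>\sqrt2su_{n_j})+Cn_j^{-c},\end{aligned}$$
where the last step uses Lemma 4.4 and (4.14). These probabilities have infinite sum over the even $j$ or over the odd $j$. The second Borel–Cantelli lemma and (4.12) show that the upper limit is at least $s$. This proves (3.1).

We turn to (1). Clearly $\liminf\sigma_n\le\sigma^*\le\limsup\sigma_n$. For every $\varphi\in L^1(\mu)$, we have $\int w_h(\cdot,z)\varphi(z)\mu(dz)\to\varphi$ in $L^1(\mu)$ as $h\to0$. This is clear for continuous $\varphi$ and extends by (4.1). By duality, $T_hv\to v$ in the weak-star sense for every bounded $v$. Also $m_h\to m$ and $q_{h,t}\to v_t:=g(t|\cdot)$ in $L^1(\mu)$, with uniform bounds. Consequently, in $L^2$,
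$$\psi_{h,t}(Z)=I(\epsilon\le t)+Y\,T_hv_t(X)-T_h(v_tm)(X)+o(1).\tag{4.15}$$
So $\psi_{h,t}\to\psi_{0,t}$ weakly in $L^2$. By dominated convergence the same holds for the integrals $\int v(t)\psi_{h,t}dG(t)$. The variance is weakly lower semicontinuous, so $\liminf\sigma_n\ge\sigma(0)$.

If $g(t|x)>0$, the function $e\mapsto I(e\le t)+g(t|x)e$ takes each value at most twice. Hence $\operatorname{Var}\psi_{0,t}>0$ whenever $g(t)>0$, and $\sigma(0)>0$ for both norms.

For (2), let $\varphi$ be the density of the absolutely continuous part of $\mu$. By Lebesgue's differentiation theorem, at almost every $z$ with $\varphi(z)>0$, both $h^{-d}\int L_h(x,z)\mu(dx)$ and $h^{-d}f_h(x)$ tend to $\varphi(z)\int L$. The second convergence is uniform for $|x-z|\le Ch$. Thus $T_h1(z)\to1$. At an atom $z$,
$$T_h1(z)\ge L(0)\mu\{z\}/f_h(z)\to1.$$
Since $\int T_h1\,d\mu=1$, we get $\int|T_h1-1|d\mu=2\int(1-T_h1)_+d\mu\to0$. It follows that $T_hv\to v$ in $L^1(\mu)$, first for continuous $v$ and then, by contractivity, for bounded $v$.

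By (4.15) and the equicontinuity in Lemma 4.2, $\sup_tE(\psi_{h,t}-\psi_{0,t})^2\to0$. Hence $\sigma^*=\sigma(0)$. Finally, apply (4.9) and (4.10) to the class $\{\psi_{h,t}-\psi_{0,t}:h_{2N}\le h\le h_N,\ t\in\mathbb R\}$ with $N=2^j$. Take $\tau\to0$ slowly and $x=\eta u_N$, where $\eta>0$ is arbitrary. The probabilities are summable, and (3.3) follows. □

*Proof of Theorem 3.2.* For $s>0$, put $\pi_n(s)=u_n^{-2}\log P(\|\zeta_{h_n}\|\le s/u_n)$. For any $\beta>0$ we have two implications:
$$\limsup_n\pi_n(s)\le-\beta^2/s^2\ \text{ for all }s\quad\Longrightarrow\quad\liminf_nu_n\|\xi_n\|\ge\beta\ \ a.s.,\tag{4.16}$$
$$\liminf_n\pi_n(s)\ge-\beta^2/s^2\ \text{ for all }s\quad\Longrightarrow\quad\liminf_nu_n\|\xi_n\|\le\beta\ \ a.s.\tag{4.17}$$
In the first case, Lemma 4.4 gives $P(\|\xi_{N_j}\|\le s/u_{N_j})\le j^{-(1-\delta)\beta^2/s^2+o(1)}$. This is summable for $s<\beta$ and small $\delta$. In the second case it gives $P(\|\xi_j'\|\le s/u_{n_j})\ge j^{-(1+\delta)\beta^2/s^2+o(1)}$. This has infinite sum over even $j$ for $s>\beta$ and small $\delta$. The Borel–Cantelli lemmas and (4.12) prove both implications.

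To evaluate $\pi_n$ we use three known facts.

(a) For a centred Gaussian process, closed convex symmetric events satisfy $P(E_1\cap E_2)\ge P(E_1)P(E_2)$ (Royen [19]).

(b) Suppose a separable centred Gaussian process $\Upsilon$ has variances at most $C$ and $L^2$ covering numbers at most $C\eta^{-r}$ for $\eta\le1$. Then $P(\sup_{s,t}|\Upsilon(s)-\Upsilon(t)|\le x)\ge\exp(-C'x^{-r})$ for $x\le1$, where $C'$ depends only on $C$ and $r$ (Talagrand [20]; see also [11]).

(c) Let $B$ be a Brownian bridge. Let $|B|_*$ be its supremum norm or its $L^2[0,1]$ norm, and let $\beta^2=\pi^2/8$ or $1/8$, respectively. Then $x^2\log P(|B|_*\le x)\to-\beta^2$ as $x\to0$ (see [11]).

The use of a correlation inequality to remove a smoother component is due to Li [10]. Finite rank perturbations in $L^2$ are surveyed in [16].

Write $\zeta_h(t)=B(G_h(t))+\Upsilon_h(t)$, where $B$ is a Brownian bridge depending on $h$ and $\Upsilon_h(t)=\mathbb B(\chi_{h,t})$. We first show that for each $\eta>0$,
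$$\log P(\|\Upsilon_{h_n}\|_\infty\le\eta/u_n)=o(u_n^2).\tag{4.18}$$

Assume (i). In $L^2$ we have
$$\|\chi_{h,t}-\chi_{h,s}\|_2\le C|t-s|^l,\qquad\|\chi_{h,t}\|_2^2\le C\int T_hq_{h,t}\,d\mu=Cg_h(t).$$
Since $\int|t|^pg_h(t)dt\le C$, the set $E_x=\{t:\|\chi_{h,t}\|_2>x\}$ has Lebesgue measure at most $Cx^{-2/(p+1)}$. It contains a $cx^{1/l}$-neighbourhood of $E_{2x}$. So a maximal $cx^{1/l}$-separated subset of $E_{2x}$ has at most $Cx^{-r}$ points, where $r=1/l+2/(p+1)$. The complement of $E_{2x}$ is covered by one ball of radius $2x$ around $\chi_{h,\infty}=0$. Condition (i) says exactly that $r<2$, so (b) yields (4.18).

Assume (ii). Then $\chi_{h,t}=g(t)\chi_h^0+\chi_{h,t}^1$, where
$$\chi^0_h(z,y)=\int w_h(x,z)(y-m_h(x))\mu(dx),\qquad|\chi^1_{h,t}(z,y)|\le C(1+|y|)T_h(|m_h-m|^l)(z).$$
The functions $\chi^1_{h_n,t}$ have $L^2$ norms $O((\log n)^{-c})$, and polynomial covering numbers by (4.3). By Dudley's bound, $E\sup_t|\mathbb B(\chi^1_{h_n,t})|=o(1/u_n)$. The variable $\mathbb B(\chi_h^0)$ has bounded variance. By (a), the probability in (4.18) is at least $c/u_n$, and (4.18) follows again.

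In the proof of Theorem 3.1 we saw that $q_{h,t}\to g(t|\cdot)$ in $L^1(\mu)$. So $g_h\to g$ pointwise, and $\tau_n=\int|g_{h_n}-g|\to0$ by Scheffé's lemma. For either norm,
$$\big|\,\|\zeta_{h_n}\|-|B|_*\big|\le\Omega_n:=\|\Upsilon_{h_n}\|_\infty+\tau_n^{1/2}\sup|B| .$$
By (4.18), (c) and (a), $\log P(\Omega_n\le\eta/u_n)=o(u_n^2)$. For $0<\eta<s$, (a) also gives
$$P(\|\zeta_{h_n}\|\le s/u_n)\ge P(|B|_*\le(s-\eta)/u_n)\,P(\Omega_n\le\eta/u_n),$$
$$P(|B|_*\le(s+\eta)/u_n)\ge P(\|\zeta_{h_n}\|\le s/u_n)\,P(\Omega_n\le\eta/u_n).$$
Using (c) and letting $\eta\to0$, we obtain $\pi_n(s)\to-\beta^2/s^2$. The theorem follows from (4.16), (4.17) and (4.11). □

*Proof of Theorem 3.3.* Write $h=h_n$ and condition on $X_1=x$. Let $F$ and $q$ be the conditional d.f. and density of $e_1=Y_1-m_h(x)$. For $0\le\theta\le C$,
$$|F(t+\theta t)-F(t)|\le C\theta^{(1+l)/2},\qquad|q(t+\theta t)-q(t)|\le C\theta^{l/2}.\tag{4.19}$$
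This is clear for $|t|\le1$. For $|t|>1$, (4.2) and (B.1) bound the two differences by $C\min(\theta|t|^{1-l},t^{-2})$ and $C\min(\theta^l|t|^l,|t|^{-l})$. Weighted geometric means then give (4.19).

Put
$$V=\sum_{j=2}^nL_h(x,X_j),\qquad U=\sum_{j=2}^nL_h(x,X_j)(Y_j-m_h(x)),\qquad\nu=EV=(n-1)f_h(x).$$
Then $EU=0$ and $EU^2+\operatorname{Var}V\le C\nu$. Suppose $\nu\ge1$. The event $\Omega=\{V\ge\nu/2\}$ has $P(\Omega^c)\le C/\nu$. On $\Omega$, the inequality $\hat\epsilon_1\le t$ is equivalent to $e_1\le t+\theta t+U/V$, where $\theta=L(0)/V\le C/\nu$. By (4.19),
$$F(t+\theta t+U/V)=F(t)+q(t)U/V+O\big(\nu^{-(1+l)/2}+\nu^{-l/2}|U/\nu|+|U/\nu|^{1+l}\big).$$
By the Cauchy–Schwarz inequality,
$$E[U/V;\Omega]=E[U(1/V-1/\nu);\Omega]-E[U/\nu;\Omega^c]=O(1/\nu).$$
Hence $|P(\hat\epsilon_1\le t|X_1=x)-F(t)|\le C\nu^{-(1+l)/2}$. This bound is trivial for $\nu<1$. Integrating in $x$, with Jensen's inequality and (4.1), gives $\|E\hat G_n-G_h\|_\infty\le C(nh^d)^{-(1+l)/2}$.

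Also $\|G_h-G\|_\infty\le C\int|m_h-m|d\mu$. Finally, $g$ is bounded and Lipschitz of order $l$, so smoothing $G$ with $k$ changes it by $O(a_n^\lambda)$. □

*Proof of Corollary 3.4.* Take $\lambda=1+l$. In (1), $|m_h-m|\le Ch$, so $r_n=O(n^{-1/2})$.

In (2), for $x\in[Ch,1-Ch]$, evenness of $L$ and the Lipschitz design density give $\int L_h(x,z)(z-x)\mu(dz)=O(h^3)$. Thus $|m_h(x)-m(x)|\le Ch^2+Ch^3/f_h(x)$. The remaining $x$ have mass $O(h)$, and there $|m_h-m|\le Ch$. By (4.1), $\int|m_h-m|d\mu=O(h^2)$. The conditions on $b$ and $a_n$ now give $(n\log\log n)^{1/2}r_n\to0$. □

*Proof of Proposition 3.5.* Let $\Phi$ and $\phi$ be the standard normal d.f. and density. In all three parts $r_n=O(n^{-9/16})$, so the centring does not matter.

(1) The covariance function of $\psi_{0,\cdot}$ is $\Phi(s\wedge t)-\Phi(s)\Phi(t)-\phi(s)\phi(t)$. The variance is even in $t$, and its derivative $2\phi(t)[t\phi(t)-\Phi(t)+\frac12]$ is nonpositive for $t\ge0$. So $\sigma(0)^2=\frac14-\frac1{2\pi}$ for the supremum norm, which gives (3.6).

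In $L^2(G)$, the bridge covariance has the simple top eigenvalue $\pi^{-2}$, with eigenfunction $\sin(\pi\Phi)$. This function is not orthogonal to $\phi$. Subtracting $\phi\otimes\phi$ therefore lowers the top eigenvalue strictly.

For normal errors, $H=0$ for all large $n$ a.s. Inequality (4.5) also holds for the fixed sample size, and $f_h\ge ch$ on $[0,1]$. Hence $\sup|m_n-m|=O(\beta_n)$ a.s. with $\beta_n^2=n^{-3/4}\log n$. So the hypotheses of [18] hold with $\lambda=l=1$.

(2) Let the decimal digits of $X$ be independent and uniform on $\{0,1,2\}$. Let $L$ be constant on $[-1.3,1.3]$ and zero off $[-1.7,1.7]$. Suppose $10^{-i}\le h\le1.04\cdot10^{-i}$. Two points of the support are within $1.3h$ of each other if their first $i-1$ digits agree and their $i$th digits differ by at most one. Otherwise they are more than $1.7h$ apart.

So $T_h1(X)$ equals $\frac56,\frac43,\frac56$ when the $i$th digit is $0,1,2$, and its second moment is $\frac{19}{18}$. Since $\psi_{h,0}(Z)=I(\epsilon\le0)+\phi(0)\epsilon\,T_h1(X)$, we get $\sigma(h)^2\ge s^2:=\frac14-\frac{17}{36\pi}$. For this $s$, the $n$ with $h_n$ in the above range contribute at least $c/i$ to the series in (3.2). The series diverges, so $\sigma^*\ge s$.

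(3) Let $\Psi$ be a continuously differentiable orthonormal wavelet, supported in $[0,r]$ for an integer $r$, whose moments of orders $0,1,2$ vanish [4]. Put $\Psi_{ij}(t)=2^{i/2}\Psi(2^it-j)$ and $\varphi_j(x)=\sqrt2\cos(2\pi(j+1)x)$. For $A\ge1$, define
$$g(t|x)=\phi(t)+A\sum_{i\ge i_0}2^{-i}\sum_{j=0}^{2^i-r}\varphi_j(x)\Psi_{ij}(t).$$
The $i$th level is supported in $[0,1]$, is bounded by $CA2^{-i/2}$, and has Lipschitz constant $CA2^{i/2}$. So for large $i_0$, $g(\cdot|x)$ is a density with mean $0$ and variance $1$. It satisfies (B.1) for all $p$ and (B.2) with $l=\frac12$, and $G=G_h=\Phi$.

We have $\int\Upsilon_h\Psi_{ij}\,dt=A2^{-i}\,\mathbb B(\epsilon\,T_hv_j(X))$, where $v_j$ is $\varphi_j$ plus a constant of size $O(2^i)$. The Gram matrix of the $v_j$ in $L^2[0,1]$ is at least the identity. Separating the boundary strips of width $Ch$ gives $\|T_hv_j-v_j\|_2\le C2^ih^{1/2}$. So if $2^i=O(u_n^2)$ and $n$ is large, the Gram matrix of the $T_{h_n}v_j$ is at least half the identity.

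By Bessel's inequality, $\|\Upsilon_{h_n}\|_G^2$ is then stochastically larger than $cA^24^{-i}W_D$, where $W_D$ is chi-squared with $D=2^i-r+1$ degrees of freedom. Let $x=s/u_n$, and let $2^i$ be the largest power of two below $c_1A^2/x^2$, with $c_1$ small. For large $n$,
$$P(\|\Upsilon_{h_n}\|_G\le2x)\le P(W_D\le D/2)\le e^{-D/16}\le\exp(-c_2A^2/x^2),$$
where $c_2>0$ does not depend on $A$. By (a), with the $L^2$ norm of the bridge,
$$P(\|\zeta_{h_n}\|_G\le x)\,P(|B|_*\le x)\le P(\|\Upsilon_{h_n}\|_G\le2x).$$
For large $A$, (4.16) therefore applies with $\beta^2=c_2A^2-\frac18$. Choose $A$ so that $\beta>A_0$, and use (4.11) and $\|\cdot\|_G\le\|\cdot\|_\infty$. □
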